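\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gloc}{\Gamma^{\mathrm{loc}}}

\begin{document}

\title{On the capacity lost by hypergraph interference models with small hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose the cumulative (SINR) interference among $N$ wireless links is modeled by a hypergraph whose hyperedges have at most $k$ links and whose independent sets are all feasible. It is shown that, for fixed powers, arbitrary gains and each fixed $k\ge2$, the best such model loses a factor $N^{1/(k+1)+o(1)}$ in capacity in the worst case. The factor is $N^{1/k+o(1)}$ if each hyperedge must be decided from the gains among its own links. In both settings, the worst-case loss is bounded if and only if $k=\Omega(\log N)$. In contrast, for planar networks with power control, path loss exponent above $2$ and SINR threshold above $1$, every fixed $k$ has the same worst-case loss as conflict graphs, up to a constant factor.
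\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- hypergraph interference models, physical model, conflict graphs, capacity region, fractional chromatic number, distributed algorithms, hypergraph containers

\tableofcontents

\section{Introduction}

A basic question about any combinatorial model of wireless interference is how much network capacity it gives up. Conflict hypergraphs can express the combined effect of several weak interferers, and so can carry more traffic than conflict graphs (cf.\ \cite{MS94}, \cite{SS98}). Distributed algorithms for these models are usually compared with the best schedule for the given hypergraph. For instance, the row constraints of \cite{LN12} miss that optimum, in the worst case, by exactly the interference degree \cite{G21}. However, the hypergraph that describes cumulative interference exactly can have exponentially many hyperedges, each containing about half of the network \cite{G27}. Since the links in a hyperedge have to coordinate, one would like hyperedges to be small. The optimum for the hypergraph may then fall short of the optimum for the network.

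Li and Negi \cite{LN12} proposed to trade accuracy against coordination by limiting the hyperedge size, and studied this tradeoff in random networks. Worst-case results appear to be known only for graphs. Halld\'orsson and Tonoyan \cite{HT15}, \cite{HT21} showed that in planar networks with power control, conflict graphs lose a factor $O(\log^*\Delta)$, where $\Delta$ is the largest ratio of two link lengths. They also showed that this is best possible for graphs defined by a pairwise, scale-free rule.

The present work determines the worst-case tradeoff for every hyperedge size $k$, up to factors polylogarithmic in the loss itself, in networks of $N$ links with fixed powers and arbitrary gains (Theorem~\ref{thm:main}). The best model loses about $N^{1/(k+1)}$, and the best model that can be built from local measurements loses about $N^{1/k}$. Thus, the best conflict graphs lose about $N^{1/3}$, allowing triples reduces this to about $N^{1/4}$, and knowledge of the entire network is worth one more link per hyperedge. Hyperedges of logarithmic size are necessary and sufficient for a constant loss. It is also shown that the $\log^*\Delta$ lower bound for planar networks with power control holds for all hypergraphs with hyperedges of any fixed size, however they are constructed (Theorem~\ref{thm:planar}).

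\section{System Model}

Let $L=[N]=\{1,\ldots,N\}$ be a set of links. Link $j$ transmits with a fixed power $P_j$, and $g_{ij}\ge0$ is the gain from its sender to the receiver of link $i$. In the physical model, the links of $S\subseteq L$ can be active together if
$$P_ig_{ii}\ge\beta_i\Big(\nu_i+\sum_{j\in S-i}P_jg_{ij}\Big),\quad\forall i\in S,$$
where $\beta_i>0$ is the SINR threshold and $\nu_i\ge0$ is the noise. It is assumed that $P_ig_{ii}>\beta_i\nu_i$. Put $a_{ij}=\beta_iP_jg_{ij}/(P_ig_{ii}-\beta_i\nu_i)$ for $j\ne i$, and $a_{ii}=0$. The condition becomes
$$a_i(S):=\sum_{j\in S}a_{ij}\le1,\quad\forall i\in S,$$
and a set $S$ satisfying it is called \emph{feasible}. Until Section~\ref{sec:planar}, the gains are arbitrary, which allows for obstacles and shadowing (cf.\ \cite{HM14}). A \emph{network} is therefore any nonnegative $N\times N$ matrix $A=[a_{ij}]$ with zero diagonal.

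Let $H=(L,\mathcal E)$ be a hypergraph whose hyperedges have at least two links. Its \emph{rank} is the largest size of a hyperedge. A set is \emph{independent} if no hyperedge lies within it, and \emph{dependent} otherwise. The hypergraph $H$ is a \emph{model} of $A$ if each of its independent sets is feasible, so that any schedule computed from $H$ can be used in the network.

For a demand vector $\tau\in\mathbb R_{\ge0}^L$, the weighted fractional chromatic number is
$$\chi_f(H,\tau)=\min\Big\{\sum_It_I:\ t\ge0,\ \sum_{I\ni i}t_I\ge\tau(i)\ \ \forall i\in L\Big\},$$
where $I$ ranges over the independent sets of $H$. Define $\chi_f(A,\tau)$ in the same way using feasible sets. These are the shortest times in which $\tau$ can be served according to the model and according to the network. The \emph{loss} of the model is
$$\gamma(A,H)=\sup_{\tau\ne0}\frac{\chi_f(H,\tau)}{\chi_f(A,\tau)}\ge1.$$
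Equivalently, the model supports a fraction $1/\gamma(A,H)$ of the capacity region $\{\tau:\chi_f(A,\tau)\le1\}$, and no larger fraction.

For example, let $N=3$ and $a_{ij}=2/3$ for $i\ne j$. The only infeasible set is $L$, so the model with the single hyperedge $L$ has loss $1$. A graph model has to forbid a feasible pair, and so has loss at least $2$.

In the sequel, $1_S$ is the characteristic vector of $S$, and $S+v$ and $S-v$ denote $S\cup\{v\}$ and $S\setminus\{v\}$.

\begin{Lemma}\label{lem:loss}
If $H$ is a model of $A$, then $\gamma(A,H)$ is the maximum of $\chi_f(H,1_S)$ over feasible sets $S$.
\end{Lemma}

\pf A nonempty feasible set has $\chi_f(A,1_S)=1$, which gives one inequality. For the other, take an optimal schedule for $(A,\tau)$, and replace each feasible set $S$ used for time $t_S$ by a schedule for $H$ of duration $t_S\chi_f(H,1_S)$. \qed

\medskip
Two consequences will be used. First, for any nonnegative weights, a feasible set of weight $w$ has an independent subset of weight at least $w/\gamma(A,H)$. Second, restricting the network and the model to a subset of the links cannot increase the loss.

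\begin{Definition}
A \emph{local rule} of rank $k$ assigns to every network $A$ on $L$ a model $H(A)$ of rank at most $k$, in such a way that whether $E$ is a hyperedge depends only on $E$ and the entries $a_{ij}$ with $i,j\in E$. Define
$$\Gamma_k(N)=\sup_A\ \min_H\ \gamma(A,H),\qquad \Gloc_k(N)=\inf_{H(\cdot)}\ \sup_A\ \gamma(A,H(A)),$$
where the minimum is over models of $A$ of rank at most $k$, and the infimum is over local rules of rank $k$.
\end{Definition}

A local rule may use $N$ and the labels of the links. It is assumed that $2\le k\le N$, and the following abbreviations are used:
$$X=N^{1/(k+1)},\qquad Y=N^{1/k}.$$
Recall the Chernoff bounds for a binomial variable $\xi$ with mean $\mu>0$ (cf.\ \cite[Ch.~4]{MU}). One has $\Pr(\xi\ge2\mu)\le e^{-\mu/3}$, $\Pr(\xi\le\mu-z)\le e^{-z^2/(2\mu)}$ for $z\ge0$, and
\begin{equation}\label{eq:ch}
\Pr(\xi\ge z)\le2^{-z}\quad\mbox{for }z\ge6\mu.
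\end{equation}

\section{Distributed construction of hypergraph models}

In this section, a local rule is constructed and then improved by one global step. An infeasible set may owe its infeasibility to many weak interferers, none of which stands out. The rule therefore forbids a sparse, randomly chosen collection of small sets, most of which may be harmless on their own. The use of random choices to obtain a hypergraph that has no large independent set but is sparse on small sets goes back to Erd\H{o}s \cite{E62}. The partition into sixteen classes below is the signal strengthening argument of \cite{HW09}.

Fix a real number $s$ with $1\le s\le N$, and put
$$M=2k\lceil s^{1-1/k}\rceil,\qquad\Lambda=\ln(4MN),\qquad D=6\cdot4^kM\Lambda.$$
A \emph{token} of link $j$ is a pair $(j,x)$ with $x\in[4M]$. There are $e^\Lambda$ tokens in all. An ordered tuple of tokens is \emph{rainbow} if its tokens belong to distinct links.

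\begin{Lemma}\label{lem:fam}
There exist a family $\mathcal R$ of $k$-subsets of $L$ and a family $\mathcal R'$ of rainbow $(k-1)$-tuples of tokens such that:
\begin{enumerate}
\item[(a)] every set of $M$ links contains a member of $\mathcal R$;
\item[(b)] every set $S$ of at most $s$ links contains at most $D|S|$ members of $\mathcal R$;
\item[(c)] every set of $3M$ tokens that contains at least $M^{k-1}$ rainbow $(k-1)$-tuples contains a member of $\mathcal R'$;
\item[(d)] every set of at most $4M$ tokens contains at most $D$ members of $\mathcal R'$.
\end{enumerate}
\end{Lemma}

\pf Put each $k$-set in $\mathcal R$ with probability $\min\{1,2M\Lambda/\binom Mk\}$, and each rainbow tuple in $\mathcal R'$ with probability $\min\{1,4M\Lambda/M^{k-1}\}$, all independently. Then (a) fails with probability at most $N^Me^{-2M\Lambda}$, and (c) fails with probability at most $e^{3M\Lambda}e^{-4M\Lambda}$.

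Note that $M\ge2k$ and $(s/M)^{k-1}\le M$. So the expected number of members of $\mathcal R$ in a set of $y\le s$ links is at most
$$2M\Lambda(2y/M)^k\le2^{k+1}M\Lambda y\le Dy/6.$$
By (\ref{eq:ch}), (b) fails with probability at most $\sum_{y\ge1}N^y2^{-Dy}$. The expected number of members of $\mathcal R'$ in a set of $4M$ tokens is at most $4^kM\Lambda=D/6$, so (d) fails with probability at most $e^{4M\Lambda}2^{-D}$. Each of the four bounds is at most $e^{-M\Lambda}<1/4$. \qed

\medskip
Fix these two families, which do not depend on the network. Say that link $i$ \emph{hears} the token $(j,x)$ if $x\le4Ma_{ij}$. Let $H_s(A)$ have hyperedges of three types:
\begin{enumerate}
\item[(i)] the sets $B+i$ with $i\notin B$, $|B|\le k-1$ and $a_i(B)>1/2$;
\item[(ii)] the members of $\mathcal R$;
\item[(iii)] the sets $\{i,j_1,\ldots,j_{k-1}\}$ such that $i$ hears every token of some tuple $((j_1,x_1),\ldots,(j_{k-1},x_{k-1}))\in\mathcal R'$.
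\end{enumerate}
No link hears its own tokens, so hyperedges of types (ii) and (iii) have exactly $k$ links.

\begin{Lemma}\label{lem:rule}
The map $A\mapsto H_s(A)$ is a local rule of rank $k$. There is an absolute constant $c_0$ such that every feasible set $S$ with $|S|\le s$ satisfies
$$\chi_f(H_s(A),1_S)\le c_0\,s^{1/k}(\ln N)^{1/(k-1)}.$$
\end{Lemma}

\pf Locality is clear. To see that $H_s(A)$ is a model, suppose $I$ is independent and $a_i(I)>1$ for some $i\in I$. By (a), $|I|<M$. Since $I$ contains no hyperedge of type (i), any $k-1$ or fewer links of $I$ contribute at most $1/2$ to $a_i(I)$. In particular, $i$ hears exactly $\lfloor4Ma_{ij}\rfloor$ tokens of each $j\in I$, and hence more than $4M-|I|>3M$ tokens of links in $I$. Take $3M$ of them. At most $2M$ belong to any $k-1$ links, so a rainbow $(k-1)$-tuple can be built from them with at least $M$ choices at each step. By (c), $I$ contains a hyperedge of type (iii), a contradiction.

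Now let $S$ be feasible with $|S|\le s$. Scan $S$ in increasing order, and give each link $i$ one of four colors, chosen so that the earlier links of that color contribute at most $1/4$ to $a_i(S)$. Obtain a second coloring in the same way by scanning in decreasing order. The pairs of colors partition $S$ into $16$ classes $S'$, each with $a_i(S')\le1/2$ for all $i\in S'$. Thus no class contains a hyperedge of type (i).

Let $S''$ be a nonempty subset of a class $S'$. Each $i\in S''$ hears at most $4M$ tokens of links in $S''$. By (b) and (d), $S''$ contains at most $2D|S''|$ hyperedges, so some link of $S''$ lies in at most $2kD$ of them. Hence $S'$ can be ordered so that each link is the last element of at most $2kD$ hyperedges within $S'$.

Select the links of $S'$ independently with probability $p=(4kD)^{-1/(k-1)}$, and discard the last link of every fully selected hyperedge. What remains is independent, and it contains any given link of $S'$ with probability at least $p(1-2kDp^{k-1})=p/2$. Scaling this distribution gives a schedule of duration $2/p$ for $1_{S'}$. Therefore
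$$\chi_f(H_s(A),1_S)\le32(4kD)^{1/(k-1)}.$$
Finally, $M\le4ks^{1-1/k}$ and $\Lambda\le7\ln N$, whence $4kD\le672k^24^ks^{1-1/k}\ln N$. The assertion follows because $(672k^24^k)^{1/(k-1)}$ is bounded. \qed

\begin{Theorem}\label{thm:upper}
There is an absolute constant $c_2$ such that $\Gloc_k(N)\le c_2Y\ln(eY)$ and $\Gamma_k(N)\le c_2X\ln(eX)$.
\end{Theorem}

\pf Observe that
$$(\ln N)^{1/(k-1)}=((k+1)\ln X)^{1/(k-1)}\le3\ln(eX)\le3\ln(eY).$$
The first bound follows from Lemmas~\ref{lem:loss} and \ref{lem:rule} with $s=N$.

For the second, take $s=X^k$. Remove from $L$ disjoint feasible sets $L_1,\ldots,L_r$, each with more than $s$ links, for as long as possible. Then $r<N/s=X$, and each feasible subset of the remainder $L_0$ has at most $s$ links. Let $H$ consist of the hyperedges of $H_s(A)$ within $L_0$, together with all pairs of links from different parts of the partition $L_0,\ldots,L_r$. An independent set lies in one part and is feasible, so $H$ is a model. If $S$ is feasible, then each $S\cap L_j$ with $j\ge1$ is independent, and Lemma~\ref{lem:rule} applies to $S\cap L_0$. Hence $\chi_f(H,1_S)\le X+3c_0X\ln(eX)$. \qed

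\section{Worst-case Performance}

In this section, both exponents in Theorem~\ref{thm:upper} are shown to be optimal. The symbols $M$ and $s$ take new values. Let $\mathbb A(n,M,\delta)$ be the random network on $n$ links whose off-diagonal entries are independent, equal to $1/M$ with probability $\delta$ and to $0$ otherwise. This is a simple shadowing model in which each interfering path is either clear or blocked (cf.\ \cite{GHH06}). A receiver tolerates $M$ interferers with clear paths, and no more.

\begin{Lemma}\label{lem:local}
$\Gloc_k(N)\ge Y/(96\ln(eY))$.
\end{Lemma}

\pf Put $T=Y/(8\ln(eY))$. It needs to be shown that every local rule has loss at least $T/12$ on some network, and it may be assumed that $T\ge12$. Let $M=\lceil N/T\rceil\le2N/T$ and $\delta=1/(4T)$, and draw $A$ from $\mathbb A(N,M,\delta)$. By Markov's inequality, a row has more than $M$ nonzero entries with probability at most $1/4$. The links whose rows have at most $M$ nonzero entries form a feasible set, which has size at least $N/2$ with probability at least $1/2$.

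Next, fix a set $J$ of at least $2M$ links and a link $i\notin J$. Condition on the entries within $J$, assuming that they make $J$ independent, and on the entries $a_{ji}$ with $j\in J$. Let $A'$ be any network that has these entries and has $a'_{ij}=1/M$ for all $j\in J$. Any $M+1$ links of $J$, together with $i$, are infeasible in $A'$ and so contain a hyperedge of $H(A')$. This hyperedge contains $i$, since $J$ is independent in $H(A')$ by locality. Choosing greedily, one obtains at least $M/k$ disjoint sets $B\subseteq J$ such that $B+i$ is a hyperedge of $H(A')$.

If $a_{ij}=1/M$ for all $j$ in one of these sets $B$, then $B+i$ is also a hyperedge of $H(A)$, again by locality. These events are independent, and each has probability at least $\delta^{k-1}$. So $J+i$ is independent with conditional probability at most $\exp(-\delta^{k-1}M/k)$. This is at most $T^{-4}$, because
$$\delta^{k-1}M\ge4N/(4T)^k=4(2\ln(eY))^k\ge4k\ln T.$$
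By adding links one at a time, a given set of $3M$ links is independent with probability at most $T^{-4M}$. There are at most $(eN/(3M))^{3M}\le T^{3M}$ such sets, and $T^{-M}<1/2$. Hence some network has a feasible set of size at least $N/2$, while its model has no independent set of size $3M$. The loss is then at least $N/(6M)\ge T/12$. \qed

\medskip
This argument does not apply to a model chosen with knowledge of the whole network, and there are too many such models for a union bound. Instead, it will be shown that a model with small rank and small loss must contain a piece that has a short description, and that a random network rules out all such pieces simultaneously.

Fix an integer $b\ge3$, and put
$$T=2^b,\quad W=Tb^2,\quad K=2^{k+3},\quad M=2^8k^2Kb(32W)^{k-1},$$
$$h=2^{10}KM,\quad u=32Wh,\quad n=Tu,\quad\delta=8M/u.$$
Then $n=2^{2k+24}k^2Tb(32W)^k$. Using $Tb\le W$, $k^2\le2^{k+1}$ and $2^{14}W\le2^{7b}$, one obtains
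\begin{equation}\label{eq:n}
n\le(2^{14}W)^{k+1},\qquad\ln n\le8kb.
\end{equation}

\begin{Definition}
A \emph{sparse pair} $(V,\mathcal G)$ consists of a set $V\subseteq[n]$ of $u$ links and a family $\mathcal G$ of subsets of $V$, of sizes between $2$ and $k$, such that
$$\sum_{B\in\mathcal G}(h/u)^{|B|}\le Kh.$$
A subset of $V$ is \emph{$\mathcal G$-free} if it contains no member of $\mathcal G$. The pair \emph{lies inside} a hypergraph $H$ if all $\mathcal G$-free subsets of $V$ are independent in $H$.
\end{Definition}

\begin{Lemma}\label{lem:random}
With probability at least $3/4$, the network $\mathbb A(n,M,\delta)$ has at most $2\delta n^2$ nonzero entries, and every sparse pair $(V,\mathcal G)$ has an infeasible $\mathcal G$-free set.
\end{Lemma}

\pf The number of nonzero entries has mean $\delta n(n-1)\ge8M$, so the first property fails with probability at most $e^{-8M/3}$.

Fix a sparse pair. Since $e\delta=(8eM/h)(h/u)$ with $8eM/h\le1$, and since members of $\mathcal G$ have size at least $2$,
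$$\mu:=\sum_{B\in\mathcal G}(e\delta)^{|B|}\le(8eM/h)^2Kh\le M/2.$$
Also, $\sum_{i\in V}\sum_{B\ni i}(e\delta)^{|B|-1}\le k\mu/(e\delta)\le ku/4$. For at least $u/2$ links $i\in V$, the inner sum is thus at most $k/2\le M/2$, and so
\begin{equation}\label{eq:mu}
\sum_{B\in\mathcal G}(e\delta)^{|B-i|}\le M.
\end{equation}

Fix such a link $i$, and let $R=\{j\in V:a_{ij}\ne0\}$. Then $|R|$ is binomial with mean at least $7M$, so $\Pr(|R|\le3M)\le e^{-M}$. A given collection of pairwise disjoint sets $B-i$ $(B\in\mathcal G)$, of total size $z\ge2M$, lies in $R$ with probability $\delta^z\le e^{-2M}(e\delta)^z$. By (\ref{eq:mu}), the probability that $R$ contains some such collection is at most
$$e^{-2M}\prod_{B\in\mathcal G}\left(1+(e\delta)^{|B-i|}\right)\le e^{-M}.$$
Suppose neither event occurs. Delete from $R$ the links of a maximal disjoint collection of sets $B-i$ contained in $R$. More than $M$ links remain, and together with $i$ they form an infeasible $\mathcal G$-free set.

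The rows of the network are independent. So the pair has no infeasible $\mathcal G$-free set with probability at most $(2e^{-M})^{u/2}\le e^{-Mu/4}$. In any sparse pair, $|\mathcal G|\le g:=Kh(u/h)^k=Ku(32W)^{k-1}$. By (\ref{eq:n}), the number of sparse pairs is at most
$$n^un^{kg}\le\exp(2kg\ln n)\le\exp(16k^2bg)=e^{Mu/16}.$$
The total failure probability is at most $e^{-8M/3}+e^{-3Mu/16}<1/4$. \qed

\medskip
The next two lemmas are a form of the container method \cite{BMS15}, \cite{ST15}. They follow Campos and Samotij \cite{CS24}, who construct containers from the hard-core distribution and relate them to sparse covers. The counting step in the first lemma is in the spirit of \cite{PP24}. Full proofs are given because the dependence on $k$ matters here.

Let $H$ be a hypergraph on $[n]$. For $\lambda>0$ and disjoint sets $F,U\subseteq[n]$, define
$$Z_\lambda(F,U)=\sum_{J\subseteq U:\ F\cup J\ \mathrm{independent}}\lambda^{|J|}.$$

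\begin{Lemma}\label{lem:half}
Suppose $H$ has rank at most $k$ and no sparse pair lies inside $H$. Let $F$ be independent, let $U$ be disjoint from $F$ with $|U|\ge4u$, and let $\lambda\ge4h/|U|$. Then some $v\in U$ satisfies $Z_\lambda(F+v,U-v)<\frac12Z_\lambda(F,U)$.
\end{Lemma}

\pf Suppose not. Among the sets $J\subseteq U$ with $F\cup J$ independent, choose one with probability $\pi(J)=\lambda^{|J|}/Z_\lambda(F,U)$. Let $V_J$ be the set of $v\in U\setminus J$ for which $(F\cup J)+v$ is independent. For every $v\in U$,
$$\Pr(v\in V_J)=Z_\lambda(F+v,U-v)/Z_\lambda(F,U)\ge1/2.$$
Hence $|V_J|\ge|U|/4$ with probability at least $1/3$.

Let $\mathcal G_J$ consist of the minimal sets $B\subseteq V_J$ for which $F\cup J\cup B$ is dependent. By minimality, every hyperedge within $F\cup J\cup B$ contains $B$. Thus $2\le|B|\le k$. Every $\mathcal G_J$-free subset of $V_J$ is independent in $H$.

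Fix $v\in U$. Map each pair $(J,B)$ with $v\in B\in\mathcal G_J$ to $J'=J\cup(B-v)$. Then $F\cup J'$ is independent and $\pi(J')=\pi(J)\lambda^{|B|-1}$. Given $J'$ in the image, fix one hyperedge $E$ within $(F\cup J')+v$. Every preimage satisfies $v\in B\subseteq E$ and is determined by $B$, so there are at most $2^{k-1}$ preimages. Summing over $J'$ and then over $v$ gives
$$\Ex\sum_{B\in\mathcal G_J}\lambda^{|B|}\le2^{k-1}\lambda|U|.$$
The sum exceeds $2^{k+1}\lambda|U|$ with probability at most $1/4$. So there is a set $J$ with $y:=|V_J|\ge|U|/4$ and $\sum_{B\in\mathcal G_J}\lambda^{|B|}\le K\lambda y$. Note that $y\ge u$ and $\lambda y\ge h$.

Let $V$ be a uniformly random $u$-subset of $V_J$, and let $\mathcal G$ consist of the members of $\mathcal G_J$ within $V$. Then
$$\Ex\sum_{B\in\mathcal G}(h/u)^{|B|}\le\sum_{B\in\mathcal G_J}(h/y)^{|B|}\le\frac h{\lambda y}\sum_{B\in\mathcal G_J}\lambda^{|B|}\le Kh.$$
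Some choice of $V$ therefore gives a sparse pair inside $H$, a contradiction. \qed

\begin{Lemma}\label{lem:cont}
Suppose $H$ has rank at most $k$ and no sparse pair lies inside $H$. Then there is a family $\mathcal F$ of sets of size at most $12hb$, and for each $F\in\mathcal F$ a set $U(F)$ disjoint from $F$ with $|U(F)|<4u$, such that every independent set $I$ satisfies $F\subseteq I\subseteq F\cup U(F)$ for some $F\in\mathcal F$.
\end{Lemma}

\pf Given $I$, start with $F=\emptyset$ and $U=[n]$, and run stages until $|U|<4u$. A stage that starts with $|U|=y$ uses $\lambda=8h/y$ and repeats the following step while $|U|\ge\max\{4u,y/2\}$. Take the smallest link $v$ that satisfies the conclusion of Lemma~\ref{lem:half}, remove it from $U$, and add it to $F$ if $v\in I$. At all times, $F\subseteq I\subseteq F\cup U$.

At the start of a stage, $Z_\lambda(F,U)\le(1+\lambda)^y\le e^{8h}$. During the stage, this quantity never increases, is at least halved whenever $F$ grows, and remains at least $1$. So a stage adds at most $8h/\ln2<12h$ links to $F$. Every stage but the last reduces $|U|$ by more than half, and $n=2^bu$, so there are at most $b$ stages.

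If the procedure is run with the final $F$ in place of $I$, it takes the same steps. Hence the final $U$ is a function $U(F)$ of the final $F$. Take $\mathcal F$ to be the family of all final sets $F$. \qed

\begin{Lemma}\label{lem:hard}
If a network $A$ on $[n]$ has the two properties in Lemma~\ref{lem:random}, then every model $H$ of $A$ of rank at most $k$ has $\gamma(A,H)\ge T/58$.
\end{Lemma}

\pf All independent sets of $H$ are feasible, so no sparse pair lies inside $H$, and Lemma~\ref{lem:cont} applies. Let $S$ contain each link independently with probability $p=1/(32T)$. Put $s=pn=Wh$ and $f=12hb\le s$. Since $es/f=eTb/12\le T^2$,
$$\sum_{F\in\mathcal F}p^{|F|}\le\sum_{j\le f}\frac{s^j}{j!}\le(es/f)^f\le2^{24hb^2}.$$
For $F\in\mathcal F$, the variable $|S\cap U(F)|$ has mean at most $4up=4hb^2$ and is independent of the event $F\subseteq S$. Let $z\ge24hb^2$. By (\ref{eq:ch}), the probability that some $F\in\mathcal F$ has $F\subseteq S$ and $|S\cap U(F)|\ge z$ is at most $2^{24hb^2-z}$. Writing $\mathrm{ind}(S)$ for the largest size of an independent subset of $S$, one obtains
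$$\Ex\,\mathrm{ind}(S)\le f+24hb^2+1\le29hb^2=29s/T.$$

The set $S'=\{i\in S:a_i(S)\le1\}$ is feasible. By Markov's inequality,
$$\Ex|S\setminus S'|\le p^2\sum_{i,j}a_{ij}\le2\delta s^2/M=s/2,$$
so $\Ex|S'|\ge s/2$. By Lemma~\ref{lem:loss}, $|S'|\le\gamma(A,H)\,\mathrm{ind}(S)$. Taking expectations gives $\gamma(A,H)\ge T/58$. \qed

\begin{Theorem}\label{thm:main}
Consider networks with fixed powers and arbitrary gains. There are absolute constants $c_1,c_2>0$ such that for all $2\le k\le N$, with $X=N^{1/(k+1)}$ and $Y=N^{1/k}$,
$$\frac{c_1X}{\ln^2(eX)}\le\Gamma_k(N)\le c_2X\ln(eX),\qquad\frac{c_1Y}{\ln(eY)}\le\Gloc_k(N)\le c_2Y\ln(eY).$$
In particular, $\Gamma_k(N)=N^{1/(k+1)+o(1)}$ and $\Gloc_k(N)=N^{1/k+o(1)}$ for fixed $k$. If $k=k(N)$, then each of the two losses is bounded if and only if $k=\Omega(\log N)$.
\end{Theorem}

\pf By Theorem~\ref{thm:upper} and Lemma~\ref{lem:local}, only the first inequality remains. Since $\Gamma_k(N)\ge1$, it may be assumed that $X\ge9\cdot2^{17}$. Take the largest integer $b\ge3$ with $2^{14+b}b^2\le X$. Then $T=2^b=\Omega(X/\ln^2X)$, and $n\le N$ by (\ref{eq:n}). Take a network given by Lemma~\ref{lem:random} and add $N-n$ links to it arbitrarily. Every model of rank at most $k$ of the enlarged network has loss at least $T/58$, by Lemma~\ref{lem:hard} applied to its restriction. The last assertion holds because each of $X$ and $Y$ is bounded exactly when $k=\Omega(\log N)$. \qed

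\bigskip\noindent
\emph{Remarks:} For each fixed $k$, Theorem~\ref{thm:main} gives networks in which allowing hyperedges of size $k+1$ reduces the least possible loss by a factor of at least $N^{1/((k+1)(k+2))-o(1)}$. The advantage of hypergraphs over graphs is thus the first step of a strict hierarchy. The lower bounds apply to every admission control or scheduling algorithm that uses only the independent sets of the model, whether or not it is distributed.

Large hyperedges do not remove the polynomial loss if only polynomially many hyperedges are allowed.

\begin{Corollary}\label{cor:edges}
There is an absolute constant $c_3>0$ such that, for all $2\le k\le N$, some network on $N$ links has loss at least $c_3\sqrt X/\ln^2(eX)$ under every model with at most $N^{k/2}$ hyperedges, of any sizes. Consequently, a bounded loss requires $N^{\Omega(\log N)}$ hyperedges in the worst case, and $N^{O(\log N)}$ hyperedges suffice.
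\end{Corollary}

\pf It may be assumed that $X$ is large. Choose $b$ as in the previous proof, with $\sqrt X$ in place of $X$, so that $n\le\sqrt N$. By averaging, some outcome of $\mathbb A(N,M,\delta)$ has the properties in Lemma~\ref{lem:random} on at least $3/4$ of its $n$-subsets. Let $H$ be a model of this network with at most $N^{k/2}$ hyperedges. A random $n$-subset contains a hyperedge with more than $k$ links with probability at most $N^{k/2}(n/N)^{k+1}\le N^{-1/2}<3/4$. So Lemma~\ref{lem:hard} applies to some restriction of $H$, which gives the lower bound. For sufficiency, use Theorem~\ref{thm:upper} with $k=\max\{2,\lceil\ln N\rceil\}$. \qed

\section{Planar networks with power control}\label{sec:planar}

In this section, the setting of \cite{HT15} is considered. Senders and receivers are points in the plane, and $d_{ij}$ is the distance from the sender of $j$ to the receiver of $i$. Let $\Delta$ be the ratio of the largest link length $d_{ii}$ to the smallest. A set $S$ is now feasible if there exist positive powers such that
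\begin{equation}\label{eq:sinr}
P_id_{ii}^{-\alpha}\ge\beta\Big(\nu+\sum_{j\in S-i}P_jd_{ij}^{-\alpha}\Big),\quad\forall i\in S,
\end{equation}
with $\nu=0$. Models and loss are defined as before, and Lemma~\ref{lem:loss} still holds. The iterated logarithm is denoted by $\log^*$.

It is proved in \cite{HT15} that, for fixed $\alpha>2$ and $\beta>1$, every such network has a conflict graph whose independent sets are feasible and in which every feasible set is a union of $O(\log^*\Delta)$ independent sets. The lower bound there is for graphs that satisfy certain axioms. The proof below also uses nested copies of a network on a line, with Ramsey's theorem taking the place of the axioms.

\begin{Theorem}\label{thm:planar}
Fix $k\ge2$ and $\alpha,\beta>0$. For every $\Delta\ge2$, there is a collinear network with power control and length ratio at most $\Delta$ in which every model of rank at most $k$ has loss $\Omega(\log^*\Delta)$. Hence, if $\alpha>2$ and $\beta>1$, the worst-case loss in the plane is $\Theta(\log^*\Delta)$. The implied constants depend on $k,\alpha,\beta$.
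\end{Theorem}

\pf Fix an integer $T\ge1$, and put $m=kT$, $Q=2\beta+1$ and $\varepsilon=\frac14(mQ(Q+1))^{-1/\alpha}$. Networks $\mathcal N_1,\ldots,\mathcal N_T$ in $[-1,1]$ are defined as follows. Each has a \emph{root} link with sender $-1$ and receiver $0$, and $\mathcal N_1$ has no other link. For $t\ge2$, $\mathcal N_t$ also has $n_t$ copies of $\mathcal N_{t-1}$, where copy $c\in[n_t]$ is the image under $x\mapsto4^{-c}(1+\varepsilon x)$. The length ratios are $\Delta_1=1$ and $\Delta_t=4^{n_t}\Delta_{t-1}/\varepsilon$.

Put $M_t=\beta^{-2}(4\Delta_{t-1}/\varepsilon)^\alpha$. Let $n_t$ be the least integer such that every coloring of the $k$-subsets of $[n_t]$ with $2^{m^T}$ colors has a monochromatic set of size $\lceil M_t\rceil+m$. By \cite{ER52}, this Ramsey number is at most an exponential tower whose height depends only on $k$ and whose top is polynomial in that size and the number of colors. Thus $\log^*\Delta_t\le\max\{\log^*\Delta_{t-1},\log^*T\}+O(1)$, and so $\log^*\Delta_T=O(T)$. It suffices to show that every model of $\mathcal N_T$ of rank at most $k$ has loss at least $T/2$.

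First, a feasible set of $\mathcal N_t$ containing the root has at most $M_t$ other links. Indeed, let the root have power $P_0$, and let $j$ be a link of the set in copy $c$. Its length is at least $\varepsilon4^{-c}/\Delta_{t-1}$ and its receiver is within distance $2$ of the root's sender, so $P_j\ge\beta P_0(\varepsilon4^{-c}/(2\Delta_{t-1}))^\alpha$. Its sender is within distance $2\cdot4^{-c}$ of $0$. Hence it causes interference at least $P_0/(\beta M_t)$ at the root, which tolerates only $P_0/\beta$.

Call a set \emph{robust} if it satisfies (\ref{eq:sinr}) with $\nu=1$ and total power at most $Q$. Robust sets are feasible. The following is proved by induction on $t$: for every model of $\mathcal N_t$ of rank at most $k$, there is a robust weighted set, consisting of $m^j$ links of weight $m^{-j}$ for each $0\le j<t$, all of whose independent subsets have weight at most $2$. Its total weight is $t$, so the case $t=T$ gives the theorem. For $t=1$, take the root with power $\beta$.

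Let $t\ge2$. Feasibility is invariant under scaling and translation, so the inductive hypothesis gives a weighted set in each copy. List each of these sets in order of nonincreasing weight. The lists have a common length, at most $m^T$, and the weight of a link depends only on its position. Color each $k$-set of copies by the set of positions $x$ for which the root and the $k$ links in position $x$ form an independent set. Take a monochromatic collection of $\lceil M_t\rceil+m$ copies. Its color must be the empty set. Otherwise, since the rank is at most $k$, the root and more than $M_t$ links in a common position would form an independent, infeasible set.

Keep $m$ of these copies, divide their weights by $m$, and add the root with weight $1$. An independent subset without the root has weight at most $m\cdot2/m=2$. An independent subset with the root uses each position fewer than $k$ times, and so has weight at most $1+k(t-1)/m\le2$.

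It remains to check that this set is robust. In copy $c$, multiply the powers given by the inductive hypothesis by $(Q+1)(\varepsilon4^{-c})^\alpha$. Its links then tolerate noise $Q+1$. Every receiver outside the copy is at distance at least $4^{-c}/4$ from it, and so receives from it at most $Q(Q+1)(4\varepsilon)^\alpha=1/m$. The total power of the copy is also at most $1/m$. Give the root power $2\beta$, which suffices against noise $1$ and interference at most $1$. At a receiver in a copy, the noise, the other copies and the root contribute at most $1+1+2\beta=Q+1$. The total power is at most $2\beta+1=Q$, as required. \qed

\section{Concluding Remarks}

A guarantee proved for a conflict hypergraph carries over to the underlying network only after the loss of the model is taken into account. For fixed powers and arbitrary gains, the worst-case loss with hyperedges of size at most $k$ was shown to be about $N^{1/(k+1)}$, or about $N^{1/k}$ when the hypergraph is built locally. In planar networks with power control, under the assumptions of Theorem~\ref{thm:planar}, hyperedges of fixed size do not improve on the worst-case order achieved by graphs.

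The constants obtained here are large, so the results describe orders of growth and do not give numerical guarantees for small networks. The global construction in Theorem~\ref{thm:upper} needs to find large feasible sets, and it is left open whether its exponent can be attained in polynomial time. The corresponding tradeoffs for arbitrary gains with power control, and for planar networks with equal powers and unequal link lengths, are also left open.

\end{document}
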